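\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Red}{\mathtt{Red}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\mathrm{closed}}
\newcommand{\ins}{\mathrm{insured}}
\newcommand{\bet}{\mathrm{bettor}}

\title{Safe Pareto Improvements under Private Information:\\ Token Games and the No-Signaling Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safe Pareto improvement (SPI) replaces a game by one that is strategically the same but better for everyone, however it is played. Known token game SPIs require commonly known payoffs. We study finite Bayesian games with a full-support common prior and unverifiable types. We allow payments and money burning, and apply the usual definition of an isomorphism SPI type by type.

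Our main theorem determines, up to the boundary, which payoff transformations token games can realize. It covers generic payoffs and priors with at least three players, each having at least three types and no more types than the others have type profiles. Without an outside party, the promised welfare must not exceed the first best at any \emph{no-signaling} correlation, and this is the only constraint. In such games, an SPI that always strictly benefits every type exists exactly when no iteratively undominated strategy profile is first best. With an outside insurer, only classical correlations constrain the players.

For arbitrary full-support priors and generic payoffs, we prove an approximate revelation principle under mixed dominance. It computes the best guaranteed gain for two players in polynomial time, whereas the problem with an insurer is coNP-hard. Finally, in a nondegenerate game with no simple SPI, arbitrarily small independent continuous payoff noise rules out every direct SPI scheme, even with outside bettors.
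\end{abstract}

\section{Introduction}

Players who can sign binding contracts may still fail to agree, because they disagree about what would happen without a contract. Safe Pareto improvements \citep{OC22} avoid this dispute. In a token game SPI \citep{SO26a}, the players announce symbolic actions and have committed to real consequences for each announcement. The consequences are chosen so that the new game is isomorphic to the old one and better at every outcome. Nobody has to predict the outcome to see that the change is an improvement.

\citet{SO26b} determine what token games achieve with payments and money burning. With payments, a transformation of payoffs is feasible if it never promises more than the maximum social welfare. Consequently, if a welfare-maximizing outcome survives the elimination of dominated actions, the players cannot all be guaranteed a gain. To overcome this, \citeauthor{SO26b} bring in an outside bettor who is willing to put probabilities on how the game will be played.

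These constructions compute payments from the players' payoffs, which must therefore be known. In many conflicts they are not: each side knows better than the other what winning is worth to it. One could ask the players, but the question adds a strategic choice to the game, and an SPI has to leave the strategic choices as they were. Can SPIs exist under private information, and how large can they be?

We show that private information can \emph{create} SPIs. Consider the version of Chicken in Table~\ref{tab:chicken}. Player $i$ privately knows the prize $\theta_i$ for daring alone. The prizes are independent and equally likely to be $5$ or $9$. If they were public, the best outcome would survive elimination, and the two players alone could not guarantee themselves a gain.

\begin{table}[t]
\centering
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{D} & \multicolumn{1}{c}{S}\\ \cline{2-3}
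D & $-9,-9$ & $\theta_1,1$\\ \cline{2-3}
S & $1,\theta_2$ & $3,3$\\ \cline{2-3}
\end{tabular}
\qquad\qquad
\begin{tabular}{c|cccc}
 & $(9,\mathrm D)$ & $(9,\mathrm S)$ & $(5,\mathrm D)$ & $(5,\mathrm S)$\\ \hline
$(9,\mathrm D)$ & 24 & 0 & 28 & 0\\
$(9,\mathrm S)$ & 0 & 8 & 0 & 0\\
$(5,\mathrm D)$ & 28 & 0 & 24 & 0\\
$(5,\mathrm S)$ & 0 & 0 & 0 & 0
\end{tabular}
\caption{(Left) Chicken with private prizes; D is Dare and S is Swerve. (Right) The utility left over, and burned, after each pair of announcements.}
\label{tab:chicken}
\end{table}

Now let each player announce a prize and a token action. If the reported prizes differ, the high report dares alone. If they agree, the token outcome is played when it is efficient. Otherwise it is replaced by (S,\,S) when both reports are low, and by a coin flip over who dares alone when both are high. Payments bring each player's reported utility to that of the token outcome, plus $1/2$. Finally, each player bets on the other's report, receiving $\zeta$ if it is $9$ and $-\zeta$ if it is $5$. The stake $\zeta$ is $3/2$ after announcing $(9,\mathrm D)$, is $-5/2$ after announcing $(9,\mathrm S)$, and is $1/2$ after reporting $5$.

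Against a truthful opponent the bets are fair, however the opponent picks token actions. Lying does not help, because a high report never lowers one's chance of the prize relative to the token outcome, and a low report never raises it. So every type faces its original payoffs plus $1/2$. The table shows that the scheme never runs a deficit. The bets move surplus from announcements where there is plenty to announcements where there is none, and they change no type's expected payoff. Our main theorem says exactly how far this can go.

\paragraph{Contributions}
We apply the existing definition of isomorphism SPIs to the agent form of a Bayesian game. The guarantee is thus in expectation over the other players' types, and it uses no beliefs about their strategies. Games are finite and priors have full support, except in the last item.

\textbf{Unverifiable types (Section~\ref{sec:rev}).}
For generic payoffs and under mixed dominance, token games achieve the same transformations, up to arbitrarily small error, as direct schemes like the one above (Theorem~\ref{thm:rev}). Truthful reporting follows from iterated strict dominance, so no equilibrium has to be selected.

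\textbf{Correlated types (Section~\ref{sec:main}).}
Our main result (Theorem~\ref{thm:main}) characterizes the realizable transformations up to the boundary. Its hypotheses hold generically for three or more players, under the size conditions of Lemma~\ref{lem:generic}. On their own, the players can safely share any amount below
\[
\text{first-best welfare}\;-\;\text{best welfare of a no-signaling correlation}.
\]
No-signaling correlations include the ``superquantum'' boxes of \citet{PR94}, although everything in our model is classical. An insurer with no beliefs about play replaces the second term by the best welfare of a surviving strategy profile. A bettor replaces it by expected default welfare. In random Bayesian games of these sizes, SPIs that need no outside party exist with overwhelming probability (Corollary~\ref{cor:random}).

\textbf{Two players (Section~\ref{sec:two}).}
For generic payoffs, any prior and mixed dominance, the best guaranteed gain is computable in polynomial time. With an insurer, deciding whether it is positive is coNP-hard (Theorem~\ref{thm:two}).

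\textbf{Independent continuous types (Section~\ref{sec:cont}).}
Take a nondegenerate game without a simple SPI, and add small independent continuous noise to each player's payoffs. Then no direct scheme is an SPI, even with a bettor (Theorem~\ref{thm:collapse}). This covers all four example games of \citet{SO26b}.

\subsection{Related Work}

SPIs were introduced by \citet{OC22} and developed by \citet{DCM25}, \citet{OC25} and \citet{SO26a,SO26b}. To our knowledge, token game SPIs have been studied only under complete information. When each player has one type, the condition in Theorem~\ref{thm:main} without an outside party becomes the welfare constraint of \citet{SO26b}.

We borrow two tools from mechanism design. Splitting a mechanism into many small pieces and fining the first player to deviate is due to \citet{AM92}. We adapt this so that type reports are pinned down while the whole reduced base game survives. Screening correlated types by side bets is due to \citet{CM88}. Budget-balanced versions for generic priors are due to \citet{Mat07}, who also uses iterated dominance, and \citet{KS08}. Lemma~\ref{lem:generic} is a variant of their results. Those papers implement one social choice function. We must control payoffs at every surviving strategy profile at once, and this produces the no-signaling constraint. It also separates ex ante from ex post budget balance, which are often equivalent in ordinary mechanism design \citep{BN09}. Theorem~\ref{thm:collapse} uses a standard envelope argument and is close in spirit to \citet{JMMZ06}.

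No-signaling correlations are known in game theory as belief-invariant correlations \citep{For06,LRS10,AFRSW16}, and \citet{BL13} relate Bayesian games to Bell inequalities. There, the correlations are a resource given to the players. Here they are the dual obstruction to financing an SPI. That they lie in the span of deterministic strategies is known \citep{AB11}, as is the description of the functionals that vanish on them \citep[see, e.g.,][]{FPQH26}.

\section{Preliminaries}

\subsection{Bayesian games}

A \emph{Bayesian game} $G$ has $n\ge2$ players, finite disjoint type sets $\Theta_i$, finite action sets $A_i$, a full-support prior $\pi$ on $\Theta=\prod_i\Theta_i$, and utilities $u_i(a,\theta)$ for $a\in A=\prod_i A_i$. Utilities extend linearly to lotteries. Values are \emph{private} if $u_i$ depends on $\theta$ only through $\theta_i$. We do not assume this unless stated. We write $\tau$ for a type and $i$ for the player it belongs to. The first-best welfare is
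\[
W^*=\E[w(\theta)],\qquad\text{where } w(\theta)=\max_{a\in A}\sum_i u_i(a,\theta).
\]

A strategy is a map $s_i:\Theta_i\to A_i$. The \emph{agent form} of $G$ is the normal-form game whose players are the types, with payoffs $U_\tau(s)=\E[u_i(s(\theta),\theta)\mid\tau]$. We also write this as $U_\tau(s_i(\tau),s_{-i})$.

We obtain $\Red(G)$ by iteratively eliminating strictly dominated actions from the agent form. The dominating action may be mixed (\emph{mixed dominance}, our default) or required to be pure (\emph{pure dominance}). In both cases the order of elimination is irrelevant \citep{Apt04}. Let $\bar A(\tau)$ be the set of surviving actions of $\tau$, and $\bar S$ the set of surviving strategy profiles. Tracing the eliminations backwards shows that, against surviving strategies, every action of $\tau$ is weakly worse than some fixed mixture over $\bar A(\tau)$.

Define $v_\tau\in\R^A$ by $v_\tau(a)=\E[u_i(a,\theta)\mid\tau]$. Types are \emph{diverse} if $v_\tau-v_{\tau'}$ is nonconstant for any two types $\tau\ne\tau'$ of one player. When $|A|\ge2$ this holds for generic payoffs, meaning all payoffs outside a Lebesgue-null set.

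\subsection{Safe Pareto improvements}

A \emph{token game} $\T$ on $G$ consists of finite token sets $T_i$ and, for each token profile $t$, a lottery $q(t)\in\Delta(A)$ and net payments $p_i(t)\in\R$. The players announce tokens simultaneously and are committed to carry out $q(t)$ and $p(t)$. This is a Bayesian game with the types and prior of $G$ and with utilities $u_i(q(t),\theta)+p_i(t)$. Every type can send every token, and types are never verified.

\begin{definition}
$\T$ \emph{realizes} $(m,b)=(m_\tau,b_\tau)_\tau$, where all $m_\tau>0$, if there are bijections $\phi_\tau$ from $\bar A(\tau)$ to the tokens that survive for $\tau$ in $\Red(\T)$ such that
\[
U^{\T}_\tau(\phi(s))=m_\tau U_\tau(s)+b_\tau\qquad\text{for all }\tau\text{ and all }s\in\bar S.
\]
The \emph{gains} are the numbers $(m_\tau-1)U_\tau(s)+b_\tau$, and the \emph{margin} is the smallest gain. $\T$ is an \emph{(isomorphism) SPI} if all gains are nonnegative and one is positive. It is a \emph{uniform SPI} if its margin is positive.
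\end{definition}

We consider three \emph{regimes} for financing the payments. Any excess is burned.
\begin{itemize}
\item \emph{Closed:} $\sum_i p_i(t)\le0$ for every $t$. There is no outside party.
\item \emph{Insured:} $\E\sum_i p_i(\phi(s)(\theta))\le0$ for every $s\in\bar S$. An insurer who knows the prior at least breaks even under every surviving profile.
\item \emph{Bettor:} the same inequality holds on average over $s\sim\beta$, for a given belief $\beta\in\Delta(\bar S)$. This corresponds to the bettor of \citet{SO26b} who pays expected value.
\end{itemize}
Let $\Gamma_R$ be the supremum of the margins attainable in regime $R$.

\section{Token Game SPIs with Unverifiable Types}\label{sec:rev}

In this section, we reduce the design of token games to the design of schemes like the one in the introduction. Let $D_i=\{(\tau,a_i):\tau\in\Theta_i,\ a_i\in\bar A(\tau)\}$ and $D=\prod_iD_i$. We write elements of $D$ as $d=(\theta,a)$. A \emph{direct scheme} assigns a lottery $q(d)$ and payments $p(d)$ to each $d\in D$. The three regimes apply to it with $\phi_\tau(a_i)=(\tau,a_i)$.

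Let $V_\tau(d_i;s_{-i})$ be the expected utility of type $\tau$ from sending $d_i$ when each other player $j$ sends $(\theta_j,s_j(\theta_j))$. The scheme is \emph{honest for $(m,b)$} if two conditions hold.
\begin{itemize}
\item[(I)] $V_\tau((\tau,a_i);s_{-i})=m_\tau U_\tau(a_i,s_{-i})+b_\tau$ for all $(\tau,a_i)\in D_i$ and all surviving $s_{-i}$.
\item[(H)] For each $\tau$ and $d_i\in D_i$ there is $\alpha\in\Delta(\bar A(\tau))$ such that, for all surviving $s_{-i}$,
\[
V_\tau(d_i;s_{-i})\le\sum_{a_i}\alpha(a_i)V_\tau((\tau,a_i);s_{-i}).
\]
\end{itemize}
It is \emph{strongly honest} if, moreover, every $\alpha$ works in (H) whenever $d_i$ reports a type other than $\tau$.

An honest scheme need not itself be an SPI. Condition (H) is weak and presumes that the others tell the truth, so lies may survive elimination. The next theorem removes them at arbitrarily small cost.

\begin{theorem}\label{thm:rev}
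Fix $G$ and a regime.
\begin{enumerate}
\item[(a)] If a token game realizes $(m,b)$, then some direct scheme is honest for $(m,b)$.
\item[(b)] Suppose types are diverse. There is a vector $\kappa$, depending only on $G$, with the following property. If a direct scheme is honest for $(m,b)$ and $\varepsilon\in(0,1)$, then some token game realizes $((1-\varepsilon)m,\ (1-\varepsilon)b+\varepsilon\kappa)$.
\item[(c)] For strongly honest schemes, (b) also holds under pure dominance.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
For (b), each player makes a low-stakes type report, for which truth is dominant, and submits entries to $L$ copies of the scheme. She also declares how many of her initial entries are identical and agree with her report. The lowest declaration is fined. Elimination then raises the declarations one step at a time, until only tokens with $L$ identical truthful entries remain. Nothing constrains which action these entries contain, so the reduced base game survives intact. The full proof is in Appendix~\ref{app:rev}.
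\end{proof}

\section{Token Game SPIs with Correlated Types}\label{sec:main}

In this section, we characterize the realizable pairs $(m,b)$. A \emph{box} $P$ specifies, for each $\theta$, a distribution $P(\cdot\mid\theta)$ on $\prod_i\bar A(\theta_i)$. It is \emph{no-signaling} if, for every player $j$,
\begin{equation}\label{eq:ns}
\sum_{a_j\in\bar A(\theta_j)}P(a_j,a_{-j}\mid\theta_j,\theta_{-j})\quad\text{does not depend on }\theta_j.
\end{equation}
Each $s\in\bar S$ gives a no-signaling box $P_s$ that outputs $s(\theta)$. In general there are no-signaling boxes that are not mixtures of these. We associate a set of boxes with each regime:
\[
\B_\cl=\{\text{no-signaling boxes}\},\qquad
\B_\ins=\{P_s:s\in\bar S\},\qquad
\B_\bet=\Big\{\sum_s\beta(s)P_s\Big\}.
\]
The welfare that $(m,b)$ promises at a box $P$ is
\[
\SW_{m,b}(P)=\sum_{\theta,a}\pi(\theta)P(a\mid\theta)\sum_i\big(m_{\theta_i}u_i(a,\theta)+b_{\theta_i}\big).
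\]
Let $W_R=\max_{P\in\B_R}\SW_{1,0}(P)$. Then $W^*\ge W_\cl\ge W_\ins\ge W_\bet$.

Call the prior \emph{screenable} if there are functions $y_i:\Theta\to\R$ such that
\[
\E[y_i(\tau,\theta_{-i})\mid\tau]=0
\quad\text{and}\quad
\E[y_i(\tau',\theta_{-i})\mid\tau]\le-1
\qquad\text{for all }\tau\in\Theta_i,\ \tau'\in\Theta_i\setminus\{\tau\}.
\]
Call it \emph{internally screenable} if this is possible with $\sum_iy_i=0$.

\begin{lemma}\label{lem:generic}
Suppose $|\Theta_i|\le\prod_{j\ne i}|\Theta_j|$ for all $i$. Then generic priors are screenable. If also $n\ge3$ and all $|\Theta_i|\ge3$, then generic priors are internally screenable.
\end{lemma}

We can now state our main result. Full proofs for this section are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix $G$, a regime $R$, and either pure or mixed dominance. Let all $m_\tau>0$.
\begin{enumerate}
\item[(a)] If a token game in regime $R$ realizes $(m,b)$, then $\SW_{m,b}(P)\le W^*$ for all $P\in\B_R$.
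\item[(b)] Suppose types are diverse and the prior is screenable (internally screenable, if $R$ is closed). If $\SW_{m,b}(P)<W^*$ for all $P\in\B_R$, then a token game in regime $R$ realizes $(m,b)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The isomorphism fixes a player's payoffs only up to terms that average to zero for each of her types and actions, against every surviving strategy profile of the others. The bets in the introduction are such terms. The boxes that give value zero to all such terms, for all players, are exactly the no-signaling boxes. By duality, these terms can remove every deficit precisely when no such box runs an expected deficit. Large multiples of the $y_i$ then make the scheme strongly honest, and Theorem~\ref{thm:rev} turns it into a token game.
\end{proof}

Parts (a) and (b) differ only at the boundary: lowering every $b_\tau$ by any positive amount turns the weak inequalities into strict ones. The construction requires risk neutrality in money, and its stakes $y_i$ are large when types are nearly independent.

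\begin{corollary}\label{cor:gain}
Under the hypotheses of Theorem~\ref{thm:main}(b), any additive gains $b_\tau$ with $\sum_\tau\pi(\tau)b_\tau<W^*-W_R$ can be realized with $m=1$. Hence
\[
\Gamma_R\ge (W^*-W_R)/n.
\]
Equality holds in the insured and bettor regimes. It holds in the closed regime if values are private and all types of each player have the same surviving actions.
\end{corollary}

Given $\Red(G)$, the number $W_\cl$ is the value of a linear program whose size is polynomial in that of the payoff table. The criterion for existence is simpler still.

\begin{corollary}\label{cor:exist}
Suppose types are diverse, the prior is internally screenable, and each $\theta$ has a unique welfare-maximizing outcome $a^*(\theta)$. Then a closed uniform SPI exists if and only if no $s\in\bar S$ satisfies $s(\theta)=a^*(\theta)$ for all $\theta$.
\end{corollary}

In particular, it suffices that some player's efficient action depends on another player's type. This lets us evaluate the framework on random games, the benchmark proposed by \citet{SO26b}.

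\begin{corollary}\label{cor:random}
Let each of $n\ge3$ players have $k\ge3$ types and $M\ge2$ actions. Fix an internally screenable prior, and draw all $u_i(a,\theta)$ i.i.d.\ from a density. Then a closed uniform SPI exists with probability at least $1-M^{-n(k^n-k)}$. With one type per player and pure dominance, the probability is instead at most $nM^2\,2^{-M^{n-1}}$.
\end{corollary}

\paragraph{Nonclassical boxes matter.}
Under complete information, a closed SPI exists whenever no surviving outcome is efficient \citep{SO26b}. A variant of the CHSH game \citep{CHSH69} shows that this fails under private information. Two players have types and actions in $\{0,1\}$. Each equal pair of types has probability $0.3$ and each unequal pair has probability $0.2$. Let $\mathrm{win}=\one[a_1\oplus a_2=\theta_1\theta_2]$, and set
\[
u_1=4\,\mathrm{win}+(2a_1-1),\qquad u_2=4\,\mathrm{win}-(2a_1-1).
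\]
Each action is the unique best response to the opposing strategy that makes it always win, so nothing is eliminated. Types are diverse. The prior is a nonsingular matrix and hence screenable. Every strategy profile loses at some type pair, so $W^*=8$ and $W_\ins=6.4$. By Corollary~\ref{cor:gain}, $\Gamma_\ins=0.8$.

Yet there is no closed SPI. The box that picks a uniformly random winning outcome is no-signaling and gives each type expected utility $4$. Write $g_\tau(x)=(m_\tau-1)x+b_\tau$. Theorem~\ref{thm:main}(a) gives $\sum_\tau\pi(\tau)g_\tau(4)\le0$. Each type gets at most $1$ at a profile where it always loses, and at least $4.2$ at its best profile. In an SPI, the affine function $g_\tau$ is therefore nonnegative on an interval with $4$ in its interior. This forces $g_\tau(4)=0$, and then $g_\tau=0$, for every $\tau$.

\section{Token Game SPIs with Two Players}\label{sec:two}

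In this section, we consider two players, for whom Lemma~\ref{lem:generic} does not provide internal screening. We do not claim the closed formula in this case. Instead, we compute the optimum for every prior.

\begin{theorem}\label{thm:two}
Consider two-player games with diverse types and rational data, under mixed dominance.
\begin{enumerate}
\item[(a)] $\Gamma_\cl$ can be computed in polynomial time. In particular, the existence of a closed uniform SPI can be decided in polynomial time.
\item[(b)] Deciding whether an insured uniform SPI exists is coNP-hard, even with three actions per player, a screenable prior and no dominated actions.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Conditions (I) and (H) range over exponentially many strategies of the opponent, but they separate across the opponent's types. This gives a small linear program. The insurer's constraint ranges over both players' strategies together and can encode graph coloring. See Appendix~\ref{app:two}.
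\end{proof}

\section{Token Game SPIs with Independent Continuous Types}\label{sec:cont}

In this section, we identify a kind of private information that destroys SPIs. Let $G_0=(A,u)$ be a complete-information game with reduced action sets $\bar A_i$ and maximum welfare $\SW^{\max}=\max_{a\in A}\sum_iu_i(a)$. Call it \emph{nondegenerate} if every $|\bar A_i|\ge2$ and each action in $\bar A_i$ is the unique best response to some distribution on $\bar A_{-i}$. A \emph{simple} SPI with payments is one that gives all players at least their best payoffs in $\bar A$ simultaneously. A nondegenerate game has none exactly when
\begin{equation}\label{eq:gap}
\sum_i\max_{a\in\bar A}u_i(a)>\SW^{\max}
\end{equation}
\citep{SO26b}.

In the perturbed game $G_\delta$, the type of Player $i$ is her payoff table $\theta_i\in\R^A$. Types are independent, and $\theta_i$ has a positive density on the cube $\Theta_i=\{\tau:\|\tau-u_i\|_\infty<\delta\}$. For small $\delta$, the surviving actions of every type are $\bar A_i$. Since there are infinitely many types, we work with direct schemes. We take strategies and schemes to be measurable and payments to be bounded, and we keep (I) and (H) unchanged.

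\begin{theorem}\label{thm:collapse}
Let $G_0$ be nondegenerate and satisfy \eqref{eq:gap}. For all sufficiently small $\delta>0$, the following holds in each of the three regimes. If a direct scheme on $G_\delta$ is honest for $(m,b)$ and all gains are nonnegative, then $m_\tau=1$ and $b_\tau=0$ for every type.
\end{theorem}

\begin{proof}[Proof sketch]
The envelope theorem determines each player's expected lottery from her payoffs. All players face the same lottery, and comparing their envelope formulas shows that all slopes equal one constant $m$. In expectation, the scheme then plays the token outcome with probability $m$ and otherwise ignores the token actions. If $m<1$, the second part would have to be a simple SPI up to an error of order $\delta$. See Appendix~\ref{app:cont}.
\end{proof}

For example, take Table~\ref{tab:chicken} with both prizes known to be $5$. A bettor who thinks a crash is possible enables an SPI that recovers all expected waste \citep{SO26b}. After arbitrarily small noise of this kind is added, no honest direct scheme recovers any of it safely.

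\appendix

\section{Proof of Theorem~\ref{thm:rev}}\label{app:rev}

\textit{Part (a).}
Let the direct message $(\tau,a_i)$ have the consequences of the token $\phi_\tau(a_i)$. Condition (I) and the budget constraint are inherited. Against surviving strategies, any token is weakly worse for $\tau$ than a fixed mixture of the tokens that survive for $\tau$. This is (H).

\medskip\noindent\textit{Part (b).}
We first build a menu that separates types. Let $\hat v_\tau$ be $v_\tau$ minus the average of its coordinates. Choose $\gamma>0$ so small that
\[
\lambda(r)=\frac{\one}{|A|}+\gamma\hat v_r
\]
is a lottery for every type $r$. Give it the price $c(r)=\gamma\|\hat v_r\|^2/2\ge0$. Then
\[
\big[v_\tau\cdot\lambda(\tau)-c(\tau)\big]-\big[v_\tau\cdot\lambda(r)-c(r)\big]=\tfrac{\gamma}{2}\|\hat v_\tau-\hat v_r\|^2 .
\]
By diversity, this is at least some $\eta>0$ whenever $r\ne\tau$ are types of the same player.

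Let $(q,p)$ be the honest scheme. Let $C$ bound the difference between any two values of $u_i(q(d),\theta)+p_i(d)$, over all $i$, $d$ and $\theta$. Put $\pi_{\min}=\min_\theta\pi(\theta)$. Choose $f>0$ and then a positive integer $L$ such that
\[
2f<\varepsilon\eta/n,\qquad 2C/L\le f\pi_{\min}.
\]

A token of Player $i$ is a tuple $(r_i,h_i,d_i^1,\dots,d_i^L)$. It consists of a report $r_i\in\Theta_i$, a counter $h_i\in\{0,\dots,L\}$ and entries $d_i^\ell\in D_i$. The first $h_i$ entries must be identical and have type component $r_i$. The resulting lottery is
\[
\frac{\varepsilon}{n}\sum_j\lambda(r_j)+\frac{1-\varepsilon}{L}\sum_\ell q(d^\ell),
\]
and Player $i$ receives
\[
\frac{1-\varepsilon}{L}\sum_\ell p_i(d^\ell)-\frac{\varepsilon}{n}c(r_i)
-f\,\one\big[h_i=\min_jh_j<L\big]-f\,\frac{L-h_i}{L}.
\]
We call the last two terms the first and second fine.

For type $\tau$, a token with $r_i\ne\tau$ is strictly dominated by $(\tau,0,d_i^1,\dots,d_i^L)$. The change gains at least $\varepsilon\eta/n$ on the menu and costs at most $2f$ in fines. Remove all such tokens.

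Now let $0\le h<L$. Suppose the remaining tokens of every type are those with a truthful report and a counter of at least $h$. We show that each remaining token $t_i$ of $\tau$ with counter $h$ is strictly dominated.

If $h\ge1$, write $(\tau,a_i)$ for the common value of its first $h$ entries. Let $\alpha$ be the mixture that (H) gives for $\tau$ and $d_i^{h+1}$, and put
\[
\bar\alpha=\frac{h\,\one_{a_i}+\alpha}{h+1},
\]
where $\one_{a_i}$ is the point mass. Terms multiplied by $h$ are omitted if $h=0$. Consider the mixed token that draws $a_i'\sim\bar\alpha$, sets the first $h+1$ entries to $(\tau,a_i')$, sets the counter to $h+1$, and otherwise agrees with $t_i$. It uses only remaining tokens. It lowers the second fine by $f/L$. It cannot raise the first fine, which $t_i$ always pays. Fix any remaining strategies of the other players. There are two cases.

\emph{Some type of another player uses counter $h$.} Given $\tau$, that type is present with probability at least $\pi_{\min}$, and then the mixed token avoids the first fine. This saves at least $f\pi_{\min}$. Each of the first $h$ entries changes with probability at most $1/(h+1)$. So fewer than two entries change in expectation, at a cost of at most $2C/L\le f\pi_{\min}$.

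\emph{All types of the other players use counters above $h$.} Then there is a single surviving $s_{-i}$ such that each $j\ne i$ sends $(\theta_j,s_j(\theta_j))$ in all of the first $h+1$ copies. Up to the factor $(1-\varepsilon)/L$, the mixed token earns in these copies
\[
hV_\tau((\tau,a_i);s_{-i})+\sum_{a_i'}\alpha(a_i')V_\tau((\tau,a_i');s_{-i})
\ \ge\ hV_\tau((\tau,a_i);s_{-i})+V_\tau(d_i^{h+1};s_{-i}).
\]
The right side is what $t_i$ earns in them.

In both cases the second fine makes the comparison strict. We may therefore remove all tokens with counter $h$.

By induction, type $\tau$ is left with the tokens $(\tau,L,(\tau,a_i),\dots,(\tau,a_i))$ for $a_i\in\bar A(\tau)$. These incur no fines. By (I), the payoffs are $(1-\varepsilon)(m_\tau U_\tau(s)+b_\tau)+\varepsilon\kappa_\tau$, where
\[
\kappa_\tau=\frac1n\Big(\sum_j\E[u_i(\lambda(\theta_j),\theta)\mid\tau]-c(\tau)\Big).
\]
This game is isomorphic to $\Red(G)$. It therefore has no dominated actions and equals $\Red(\T)$. The payments are a nonnegative combination of those of the scheme, less nonnegative prices and fines. So the budget constraint of each regime is preserved.

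\medskip\noindent\textit{Part (c).}
Allow only tokens in which entries with the same type component are identical. The first elimination step is unchanged. In the inductive step, let $a_i$ be the action in the entries of $t_i$ that have type $\tau$, or any element of $\bar A(\tau)$ if there are none. The entry $d_i^{h+1}$ either equals $(\tau,a_i)$ or reports a false type. By strong honesty we may take $\alpha=\one_{a_i}$. The dominating token is then pure and is allowed. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We view boxes as vectors in $\R^D$ and use the inner product $\langle F,P\rangle=\sum_{d=(\theta,a)}\pi(\theta)F(d)P(d)$. Call $z\in\R^D$ \emph{invisible to Player $i$} if
\[
\E\big[z(\theta,(a_i,s_{-i}(\theta_{-i})))\mid\theta_i=\tau\big]=0
\]
for all $(\tau,a_i)\in D_i$ and all surviving $s_{-i}$.

\begin{lemma}\label{lem:dual}
If $z$ is invisible to some player, then $\langle z,P\rangle=0$ for every no-signaling box $P$. Conversely, if $\langle F,P\rangle\ge0$ for every no-signaling box $P$, then there are $z_1,\dots,z_n$, with $z_i$ invisible to Player $i$, such that $\sum_iz_i\le F$ pointwise.
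\end{lemma}

\begin{proof}
Identify each surviving strategy of Player $j$ with the indicator of its graph in $\R^{D_j}$, and let $Z_j$ be the span of these indicators. Then
\[
Z_j=\Big\{x\in\R^{D_j}:\sum_{a_j}x(\tau,a_j)\text{ does not depend on }\tau\Big\}.
\]
Indeed, each indicator has all these sums equal to one. Differences of strategies that disagree at a single type span the vectors whose sums are all zero.

Let $H_i=\R^{D_i}\otimes\bigotimes_{j\ne i}Z_j$. By definition, the vectors invisible to Player $i$ form $H_i^\perp$. A vector lies in $H_i$ exactly when, for each $j\ne i$, all its fibers along coordinate $j$ lie in $Z_j$. This says that it satisfies \eqref{eq:ns} for all $j\ne i$, which proves the first claim.

Since $n\ge2$, the space $H=\bigcap_iH_i$ consists of the vectors that satisfy \eqref{eq:ns} for all $j$. The total mass $\sum_aP(\theta,a)$ of such a vector does not depend on $\theta$. So the nonnegative vectors in $H$ are the nonnegative multiples of no-signaling boxes.

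The cone $\sum_iH_i^\perp+\R^D_{\ge0}$ is polyhedral, and its dual cone is $H\cap\R^D_{\ge0}$. By Farkas' lemma, it contains every $F$ that is nonnegative on this dual cone. This is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Part (a).}
Use $\phi$ to regard $q$ and $p$ as functions on $D$. For $d=(\theta,a)$, put $x_i(d)=u_i(q(d),\theta)+p_i(d)$. The isomorphism says that $x_i(d)-m_{\theta_i}u_i(a,\theta)-b_{\theta_i}$ is invisible to Player $i$. Every $P\in\B_R$ is no-signaling, so Lemma~\ref{lem:dual} gives
\[
\SW_{m,b}(P)=\Big\langle\sum_ix_i,P\Big\rangle\le W^*+\Big\langle\sum_ip_i,P\Big\rangle.
\]
The last term is nonpositive by the budget constraint of regime $R$.

\textit{Part (b).}
Take $\kappa$ from Theorem~\ref{thm:rev}, and put $m'=m/(1-\varepsilon)$ and $b'=(b-\varepsilon\kappa)/(1-\varepsilon)$. Since $\B_R$ is compact, we can fix $\varepsilon>0$ so small that $\SW_{m',b'}(P)\le W^*$ on $\B_R$. Equivalently, $\langle F,P\rangle\ge0$ on $\B_R$, where
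\[
F(\theta,a)=w(\theta)-\sum_i\big(m'_{\theta_i}u_i(a,\theta)+b'_{\theta_i}\big).
\]
In the closed regime, take $z_i$ from Lemma~\ref{lem:dual}. In the other regimes, let $z_i=0$. Let $a^*(\theta)$ maximize welfare at $\theta$, and let $y_i$ be the screening functions. Define a direct scheme by $q(\theta,a)=a^*(\theta)$ and
\[
p_i(\theta,a)=m'_{\theta_i}u_i(a,\theta)+b'_{\theta_i}-u_i(a^*(\theta),\theta)+z_i(\theta,a)+Ky_i(\theta).
\]

For a truthful type, the last two terms have conditional expectation zero. So (I) holds for $(m',b')$. A false report loses at least $K$ in expectation through the last term, and all other terms are bounded independently of $K$. So the scheme is strongly honest for large $K$.

Total payments are $-F+\sum_iz_i+K\sum_iy_i$. In the closed regime, this is nonpositive pointwise. In the other regimes, its expectation under any $P\in\B_R$ is $-\langle F,P\rangle\le0$, because $\E[y_i]=0$. Theorem~\ref{thm:rev}(b) or (c) now gives a token game that realizes $((1-\varepsilon)m',(1-\varepsilon)b'+\varepsilon\kappa)=(m,b)$.
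\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Write $k_i=|\Theta_i|$. For generic $\pi$ and each $i$, the $k_i$ vectors $\pi(\tau,\cdot)$ are linearly independent. The conditional expectations of $y_i(\tau',\cdot)$ under the $k_i$ types can then be prescribed freely, so $\pi$ is screenable.

For the second claim, consider the linear map that sends $y$ with $\sum_iy_i=0$ to the $n$ matrices
\[
C_i(\tau,\tau')=\sum_{\theta_{-i}}\pi(\tau,\theta_{-i})\,y_i(\tau',\theta_{-i}).
\]
For a $k_i\times k_i$ matrix $X_i$, define $(X_i\pi)(\tau',\theta_{-i})=\sum_\tau X_i(\tau,\tau')\pi(\tau,\theta_{-i})$. A tuple $(X_i)_i$ is orthogonal to the image of the map exactly when
\begin{equation}\label{eq:rigid}
X_1\pi=X_2\pi=\dots=X_n\pi.
\end{equation}
Suppose the only solutions are $X_i=\sigma I$ for a common scalar $\sigma$. Then the image contains every tuple with $\sum_i\operatorname{tr}C_i=0$. Taking zero diagonals and all other entries equal to $-1$ shows that $\pi$ is internally screenable.

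It remains to show that \eqref{eq:rigid} generically has no other solutions. Order the players so that $k_1\le\dots\le k_n$, and let $N=k_3\cdots k_n\ge k_2\ge3$. Slice $\pi$ into $k_1\times k_2$ matrices $M_1,\dots,M_N$. With $X=X_1^\top$ and $Y=X_2$, the first equation of \eqref{eq:rigid} reads $XM_\ell=M_\ell Y$ for all $\ell$.

We exhibit real matrices for which this forces $X=\sigma I$ and $Y=\sigma I$. Let
\[
M_1=[\,I\ \ 0\,],\qquad M_2=[\,\Lambda\ \ 0\,],\qquad M_3=[\,J\ \ 0\,],
\]
where $\Lambda$ is diagonal with distinct entries and $J$ is the all-ones matrix. Since $(N-2)k_1\ge3(N-2)\ge N\ge k_2$, the other matrices have at least $k_2-k_1$ rows in total. Choose them so that the rows of all the $M_\ell$ span $\R^{k_2}$. The equation for $M_1$ says that the first $k_1$ rows of $Y$ are $[\,X\ \ 0\,]$. The next two equations say that $X$ commutes with $\Lambda$ and $J$, so $X=\sigma I$. Then $M_\ell(Y-\sigma I)=0$ for all $\ell$, so $Y=\sigma I$.

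The system thus has its largest possible rank, $k_1^2+k_2^2-1$, at one real tensor. Some minor of that size is a nonzero homogeneous polynomial in $\pi$, and it vanishes only on a null subset of the simplex. For generic $\pi$, then, \eqref{eq:rigid} implies $X_i\pi=\sigma\pi$ for all $i$. Linear independence of the vectors $\pi(\tau,\cdot)$ gives $X_i=\sigma I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
We have $\SW_{1,b}(P)=\SW_{1,0}(P)+\sum_\tau\pi(\tau)b_\tau$ and $\sum_\tau\pi(\tau)=n$. The first claim and the lower bound follow from Theorem~\ref{thm:main}(b).

If $(m,b)$ has margin $g$, then $\SW_{m,b}(P)\ge\SW_{1,0}(P)+ng$ for every mixture $P$ of the boxes $P_s$. Under the extra hypotheses for the closed regime, constant strategy profiles show that $m_{\theta_i}u_i(a,\theta)+b_{\theta_i}\ge u_i(a,\theta)+g$ on all of $D$. The same inequality then holds for every box. In each case, Theorem~\ref{thm:main}(a) gives $ng\le W^*-W_R$.
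\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exist}]
If such an $s$ exists, a uniform SPI would have $\SW_{m,b}(P_s)>W^*$, contrary to Theorem~\ref{thm:main}(a). Conversely, if no closed uniform SPI exists, then $W_\cl=W^*$ by Corollary~\ref{cor:gain}. An optimal no-signaling box must then output $a^*(\theta)$ with certainty. By \eqref{eq:ns}, $a^*_i(\theta)$ does not depend on $\theta_j$ for any $j\ne i$. Boxes use only surviving actions, so $a^*$ is a surviving strategy profile.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Almost surely, types are diverse and each $a^*(\theta)$ is unique. The $k^n$ outcomes $a^*(\theta)$ are independent and uniform on $A$. Each of the $M^{nk}$ strategy profiles matches all of them with probability $M^{-nk^n}$. Apply a union bound and Corollary~\ref{cor:exist}.

With one type per player, a closed uniform SPI requires the best outcome to be eliminated, so some action must be dominated. A given action dominates another with probability $2^{-M^{n-1}}$, and there are fewer than $nM^2$ ordered pairs.
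\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\textit{Part (a).}
Let $j$ be the opponent of type $\tau$. Consider a family of constraints
\begin{equation}\label{eq:sep}
\sum_{\theta_j}\pi(\theta_j\mid\tau)\,\psi(\theta_j,s_j(\theta_j))\le0\qquad\text{for all remaining }s_j,
\end{equation}
where each $\psi(\theta_j,a_j)$ is affine in some variables. With new variables $\xi(\theta_j)$, it is equivalent to the polynomially many constraints $\xi(\theta_j)\ge\psi(\theta_j,a_j)$, for $a_j$ remaining for $\theta_j$, and $\sum_{\theta_j}\pi(\theta_j\mid\tau)\xi(\theta_j)\le0$. The statement that a mixture beats a given action by at least a variable amount has this form. So dominance can be tested, and $\Red(G)$ computed, in polynomial time.

Now take as variables $q(d)\in\Delta(A)$, $p(d)$, $m_\tau\ge0$, $b_\tau$ and $g$. For each $\tau$ and $d_i$, add weights $\omega(a_i)\ge0$ on $\bar A(\tau)$ that sum to $m_\tau$. Maximize $g$ subject to $\sum_ip_i(d)\le0$, condition (I), and
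\[
V_\tau(d_i;s_j)\le\sum_{a_i}\omega(a_i)U_\tau(a_i,s_j)+b_\tau,
\qquad
g\le(m_\tau-1)U_\tau(a_i,s_j)+b_\tau,
\]
for all $\tau$, $d_i$, $a_i\in\bar A(\tau)$ and surviving $s_j$. After writing (I) as two inequalities, every family indexed by $s_j$ has the form \eqref{eq:sep}. So this is a linear program of polynomial size. When $m_\tau>0$, the first displayed constraint is (H) with $\alpha=\omega/m_\tau$.

By Theorem~\ref{thm:rev}(a), the value of the program is at least $\Gamma_\cl$. Conversely, the scheme $q(\theta,a)=a$, $p=0$ is feasible with $m=1$, $b=0$ and $g=0$. Mixing a small amount of this solution into any feasible solution makes all slopes positive. Theorem~\ref{thm:rev}(b) then gives token games with margins arbitrarily close to $g$. Hence the value is $\Gamma_\cl$, which is finite by Theorem~\ref{thm:main}(a).

\medskip\noindent\textit{Part (b).}
We adapt the standard two-prover coloring game. Take a graph on $\{1,\dots,k\}$. The types $x$ and $y$ are vertices, and the actions are the colors $1,2,3$. Let
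\[
\pi(x,y)=\frac{1+\one[x=y]}{k(k+1)}.
\]
This matrix is nonsingular, so the prior is screenable. Let $\mathrm{win}=0$ if $x=y$ and the colors differ, or if $x$ and $y$ are adjacent and the colors agree. Otherwise let $\mathrm{win}=1$. Put
\[
u_1=\mathrm{win}+\chi,\qquad u_2=\mathrm{win}-\chi,\qquad
\chi=\frac{(x+y)\,\one[a_1=a_2=1]}{2k(k+1)}\in\Big[0,\frac1{k+1}\Big].
\]

For either player, $v_x(1,1)-v_x(2,2)$ is a fixed nonzero multiple of $x+\E[y\mid x]$, which is strictly increasing in $x$. So types are diverse.

Suppose the opponent plays a given color at vertex $x$ and another color everywhere else. Type $x$ always wins with the given color. With any other color it loses with probability at least $2/(k+1)$, which exceeds the range of $\chi$. So no action is dominated.

Finally, $W^*=2$, and $W_\ins=2$ exactly when the graph is $3$-colorable. By Corollary~\ref{cor:gain}, an insured uniform SPI exists exactly when it is not. \qed

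\section{Proof of Theorem~\ref{thm:collapse}}\label{app:cont}

Write $m_i(\tau)$ and $b_i(\tau)$ for the coefficients of type $\tau\in\Theta_i$. Let $\mu$ be a finitely supported belief over the other players' strategies. Let $\rho(a_i,\mu)\in\R^A$ be the resulting distribution of the token action profile when Player $i$ picks $a_i$. Let $Q_i(\tau,a_i,\mu)\in\Delta(A)$ be the expected lottery when she sends $(\tau,a_i)$ and the others report truthfully. By independence, neither these vectors nor her expected payment depend on her true type.

Call $(a_i,\mu)$ \emph{strict} if $a_i$ is the unique best response to $\mu$ for every type in the closure of $\Theta_i$. For small $\delta$, nondegeneracy gives a strict pair for every $a_i\in\bar A_i$.

Also, $u_i(a_i,\cdot)$ is nonconstant on $\bar A_{-i}$ for some $a_i\in\bar A_i$, since otherwise two actions could not both be unique best responses. The expected payoff of this action takes two different values on the relatively open set of distributions to which it is the unique best response. So for small $\delta$ there are two strict pairs, with distributions $\rho$ and $\rho'$, such that $\tau\cdot(\rho-\rho')$ is bounded away from zero on $\Theta_i$. Fix $\delta$ small enough for these properties, and so that $2n\delta$ is less than the gap in \eqref{eq:gap}.

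\medskip\noindent\textit{Step 1: an envelope formula.}
For a strict pair, let $\Phi(\tau)=m_i(\tau)\,\tau\cdot\rho(a_i,\mu)+b_i(\tau)$. By (I) and (H), $\Phi(\tau')$ is the most that type $\tau'$ can earn against $\mu$. That type could send $(\tau,a_i)$, so
\[
\Phi(\tau')\ge\Phi(\tau)+(\tau'-\tau)\cdot Q_i(\tau,a_i,\mu).
\]
Hence $\Phi$ is Lipschitz, and its gradient is $Q_i$ wherever it exists. Subtracting the functions $\Phi$ of the two strict pairs above and dividing by $\tau\cdot(\rho-\rho')$ shows that $m_i$ is Lipschitz. Then so is $b_i$, and both are differentiable almost everywhere.

For $e\in\R^A$, put $g_i^e(\tau)=\nabla[m_i(\tau)\,\tau\cdot e]$, which is linear in $e$. Wherever $m_i$ and $b_i$ are differentiable,
\begin{equation}\label{eq:env}
Q_i(\tau,a_i,\mu)=g_i^{\rho(a_i,\mu)}(\tau)+\nabla b_i(\tau)
\end{equation}
for all strict pairs. Both sides are affine in $\mu$, and a strict pair stays strict when a small amount of any other belief is mixed in. So \eqref{eq:env} holds for all $a_i\in\bar A_i$ and all $\mu$.

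\medskip\noindent\textit{Step 2: all slopes are equal.}
Take distinct $a,a'\in\bar A$ that differ only in coordinate $i$, and let $e=\one_a-\one_{a'}$. For measurable $B\subseteq\Theta_i$, let Player $i$ pick $a_i$ on $B$ and $a_i'$ elsewhere, while the others always pick $a_{-i}$. Compare the ex ante lottery with the one for $B=\emptyset$. We can compute the difference from \eqref{eq:env} for Player $i$ or for any Player $j\ne i$. This gives
\[
\E[\one_B\,g_i^e(\theta_i)]=\Pr(B)\,\E[g_j^e(\theta_j)].
\]
Since $B$ is arbitrary and the density is positive, $g_i^e$ equals the constant $\E[g_j^e]$ almost everywhere. A Lipschitz function on a cube with almost everywhere constant gradient is affine. So $m_i(\tau)\,\tau\cdot e$ is an affine function $\psi(\tau)$.

A different choice of $a_{-i}$ gives a vector $e'$, linearly independent of $e$, for which $m_i(\tau)\,\tau\cdot e'$ is an affine function $\psi'(\tau)$. Then $\psi(\tau)\,(\tau\cdot e')=\psi'(\tau)\,(\tau\cdot e)$ on an open set, and hence as polynomials. The linear form $\tau\cdot e$ must divide $\psi$. So $m_i$ is constant off a hyperplane, and everywhere by continuity. This holds for every player. The identity $g_i^e=\E[g_j^e]$ now reads $m_ie=m_je$, so all slopes equal one constant $m$.

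\medskip\noindent\textit{Step 3: the budget.}
By \eqref{eq:env}, for almost every $\tau$ the vector $m\one_a+\nabla b_i(\tau)$ is a lottery for all $a\in\bar A$. Since $|\bar A|\ge2$, the coordinates of $\nabla b_i(\tau)$ are nonnegative and sum to $1-m$. In particular, $m\le1$. The vector $\nu=\E[\nabla b_i]$ is the same for all $i$, because $m\one_a+\nu$ is the ex ante lottery under the constant profile $a$.

By (I) and \eqref{eq:env}, the expected payment to almost every type $\tau$ is $b_i(\tau)-\tau\cdot\nabla b_i(\tau)$ under every strategy profile. Each of the three regimes therefore implies
\[
\sum_i\E[b_i]\le\sum_i\E[\theta_i\cdot\nabla b_i]\le\sum_iu_i\cdot\nu+n\delta(1-m)\le(1-m)(\SW^{\max}+n\delta).
\]
On the other hand, nonnegative gains at the constant profiles require
\[
b_i(\tau)\ge(1-m)\max_{a\in\bar A}\tau(a)\ge(1-m)\Big(\max_{a\in\bar A}u_i(a)-\delta\Big).
\]
By the choice of $\delta$, these two bounds are compatible only if $m=1$. Then $\nabla b_i=0$ almost everywhere, so each $b_i$ is constant. These constants are nonnegative and their sum is nonpositive, so they all vanish. \qed

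\end{document}
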